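\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A dichotomy for differential approximation of the generalized vertex cover problem and its variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized vertex cover problem (GVC) is equivalent to unconstrained binary quadratic programming under reductions that preserve the differential approximation ratio. We determine when a constant differential ratio can be achieved for every variation of GVC obtained by allowing larger edges, more labels, or a restricted family of finite costs, that is, for every finite-valued constraint satisfaction problem. Either a polynomial time algorithm achieves a constant ratio, or every constant ratio is NP-hard and even the ratio $2^{-(\log n)^{1-\epsilon}}$ is quasi-NP-hard. The criterion is decidable. It shows that a constant ratio is always possible for edges of size three and in general impossible for edges of size four, which answers a question of Culus and Toulouse. For two labels and weights of arbitrary sign we find the best ratio exactly. Unless P $=$ NP, it is one of the five numbers $1$, $2/\pi$, $1/2$, $1/\pi$ and $0$. For Max 3-SAT it is $1/\pi$.
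\end{abstract}

\section{Introduction}

Consider a graph $G=(V,E)$ on $n$ vertices, in which vertex $i$ has a cost $c_i$ and edge $e$ has three costs $q_e^0,q_e^1,q_e^2$. The \emph{generalized vertex cover problem} (GVC) of Hassin and Levin \cite{HL} asks for a set $U\subseteq V$ minimizing
$$f(U)=\sum_{i\in U}c_i+\sum_{e\in E}q_e^{|e\cap U|}.$$
The same formula defines a problem on hypergraphs with edges of size at most $k$, which we denote by GVC-$k$.

Pandey and Punnen \cite{PP} proved that GVC, several of its special cases, and the unconstrained binary quadratic programming problem (UBQP) are equivalent. Their reductions add a constant to the objective function. As they point out, this destroys the usual approximation ratio but preserves the \emph{differential ratio} \cite{ADP,DP}. For a maximization problem, an algorithm has differential ratio $\rho$ if its output $x$ always satisfies
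$$f(x)-\min f\ \ge\ \rho\,(\max f-\min f).$$
A minimization problem is treated by passing to $-f$. From now on we maximize, and ``ratio'' means differential ratio. All algorithms are deterministic. We call $\rho$ the \emph{threshold} of a problem if every smaller ratio can be achieved in polynomial time and every larger ratio is NP-hard to achieve.

The variations of GVC with finite costs have a common description. Let $D$ be a set of $d\ge2$ labels. A \emph{language} $\Gamma$ is a finite set of functions $P:D^r\to\mathbb{Q}$, where the arity $r$ may depend on $P$. An instance of the \emph{finite-valued constraint satisfaction problem} VCSP$(\Gamma)$ has $n$ vertices and a list of edges. An edge $e$ is a tuple of vertices, possibly with repetitions, with a function $P_e\in\Gamma$ and a rational weight $w_e\ge0$. We seek $x\in D^n$ maximizing
$$f(x)=\sum_e w_eP_e(x_e).$$
Weights of arbitrary sign, as in \cite{PP}, correspond to the language $\pm\Gamma=\Gamma\cup-\Gamma$. The problem in which all cost tables of arity at most $k$ are allowed is denoted by $k$CSP-$d$. Its language can be taken to consist of the indicator functions of single tuples and their negatives.

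Thapper and \v{Z}ivn\'y \cite{TZ} determined the languages for which VCSP$(\Gamma)$ can be solved exactly. For nonnegative functions, Raghavendra \cite{Rag} characterized the best ordinary approximation ratio under the Unique Games Conjecture. In that setting a random solution already gives a constant ratio. This fails for the differential ratio, because $f-\min f$ is nonnegative only as a whole and not term by term.

Nesterov \cite{Nes} obtained the differential ratio $2-\pi/2\approx0.429$ for UBQP, and hence for GVC. The symmetric Grothendieck inequality of Friedland and Lim \cite{FL} improves the corresponding estimate for the semidefinite relaxation to $2/(1+\sinh\frac\pi2)\approx0.606$. Nesterov's result also yields the ratio $1-\pi/4\approx0.215$ for 3CSP-2; see \cite{CT1,CT2}. Escoffier and Paschos \cite{EP} studied satisfiability problems, and used H{\aa}stad's theorem \cite{Has} to exclude particular constants, such as those above $1/2$ for Max 3-SAT. Culus and Toulouse \cite{CT1,CT2} obtained a constant ratio for 2CSP-$d$ for every $d$. They left open whether $k$CSP-$d$ admits a constant ratio when $k=3$ and $d\ge3$, or when $k\ge4$.

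Our main result, Theorem \ref{main}, settles this question for every language. We associate with $\Gamma$ a finitely generated cone of polynomials in $d(d-1)$ variables. If the cone contains no nonzero nonnegative polynomial vanishing to third order on a certain diagonal, then VCSP$(\Gamma)$ admits a constant ratio. Otherwise the problem is hard to approximate even within an almost polynomial factor. In particular, unless P $=$ NP, $k$CSP-$d$ admits a constant ratio exactly when $k\le3$.

Our second result, Theorem \ref{five}, gives the threshold of VCSP$(\pm\Gamma)$ for every language with two labels. It depends only on the degrees of the even and odd parts of the functions in $\Gamma$, and it takes five values. The thresholds of GVC, GVC-3 and GVC-4 are $2/\pi$, $1/\pi$ and $0$. The same holds for weighted Max 2-SAT, Max 3-SAT and Max 4-SAT. The hardness proofs build on reductions of Bhaskara and Vijayaraghavan \cite{BV} and of Bri\"et, Regev and Saket \cite{BRS}. They do not use the Unique Games Conjecture.

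Section 2 proves the dichotomy. Section 3 analyzes a semidefinite relaxation and derives the exact thresholds. Section 4 applies both theorems to particular problems, and Section 5 lists what remains open.

\section{Complexity and approximable cases}

Adding to $\Gamma$ the functions obtained by identifying arguments keeps $\Gamma$ finite and does not change the set of objective functions. We assume that this has been done. Every instance can then be rewritten so that no edge repeats a vertex.

Let $\Delta\subset\mathbb{R}^D$ be the simplex of probability distributions on $D$, and identify a label $a$ with the unit vector $\mathbf e_a$. A function $P$ on $D^r$ extends to the multilinear form
$$P(z_1,\dots,z_r)=\sum_{a\in D^r}P(a)\,z_1(a_1)\cdots z_r(a_r).$$
On $\Delta^r$ this is the expected value of $P$ under independent labels. Thus the extension of an objective function $f$ to $\Delta^n$ lies between $\min f$ and $\max f$. Given a rational $z\in\Delta^n$, we can fix the labels one at a time and find $x\in D^n$ with $f(x)\ge f(z)$ in polynomial time. We call this \emph{rounding} $z$.

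Let $Z=\Delta^D$, so that a point $z\in Z$ consists of one distribution $z_a$ for each label $a$. The \emph{diagonal} of $Z$ is the set of points at which all $z_a$ are equal. Polynomials on $Z$ are regarded as functions on its affine hull. A \emph{gadget} is a polynomial of the form
\begin{equation}\label{gadget}
\psi(z)=w_0+\sum_{P\in\Gamma}\ \sum_{a_1,\dots,a_r\in D}w_{P,a}\,P(z_{a_1},\dots,z_{a_r}),\qquad w_0\in\mathbb{R},\quad w_{P,a}\ge0,
\end{equation}
where $r$ is the arity of $P$. A polynomial is \emph{flat} if it vanishes on the diagonal together with all its first and second derivatives. An \emph{obstruction} is a flat gadget that is nonnegative on $Z$ and not identically zero.

For example, let $D=\{-1,1\}$, suppose that $\Gamma$ contains $\pm x_1x_2x_3x_4$, and let $t_a$ be the mean of $z_a$. Every form of degree four in $t_1,t_{-1}$ is a gadget, so $(t_1-t_{-1})^4$ is an obstruction.

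\begin{thm}\label{main}
Let $\Gamma$ be a language over a finite set of labels.
\begin{enumerate}
\item If $\Gamma$ has no obstruction, then VCSP$(\Gamma)$ has a polynomial time algorithm with a constant ratio $\rho_\Gamma>0$.
\item If $\Gamma$ has an obstruction, then every constant ratio $\rho>0$ is NP-hard to achieve. Moreover, for every $\epsilon\in(0,1)$, no polynomial time algorithm has ratio $2^{-(\log n)^{1-\epsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.
\end{enumerate}
It is decidable which case holds.
\end{thm}

The existence of an obstruction is a first-order statement about real numbers with rational coefficients, so it is decidable by Tarski's theorem. For the same reason, if an obstruction exists, then there is one whose weights in (\ref{gadget}) are algebraic numbers. We prove the two parts in turn.

\subsection{Languages without an obstruction}

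We reduce the problem to one with edges of size two. The following lemma is due to Culus and Toulouse \cite{CT1}, with a different constant. We include a short proof.

\begin{lem}\label{two}
2CSP-$d$ has a polynomial time algorithm with ratio $1/(2d^2)$.
\end{lem}
\begin{proof}
Let $g$ be the objective function. For the analysis, shift it so that $\min g=0$. Let $u\in\Delta$ be the uniform distribution. For $y_i\in\{-1,1\}^D$ with average entry $\bar y_i$, put
$$z_i=u+\frac1{2d}(y_i-\bar y_i\mathbf 1)\in\Delta.$$
Then $h(y)=g(z_1,\dots,z_n)$ is a nonnegative polynomial of degree at most two in $nd$ signs.

Let $x^*$ maximize $g$, and let $\phi(\tau)$ be the value of $g$ at $z_i=u+\frac\tau d(\mathbf e_{x_i^*}-u)$. The values $\phi(\pm1)$ are attained by $h$, at $y_i=\pm(2\mathbf e_{x_i^*}-\mathbf 1)$. Since $\phi$ has degree at most two and $\phi(0)\ge0$,
$$\max g=\phi(d)=\frac{d^2+d}2\phi(1)+\frac{d^2-d}2\phi(-1)-(d^2-1)\phi(0)\le d^2\max h.$$
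Lemma \ref{quad} below, whose proof is independent of this section, finds $y$ with $h(y)\ge\frac12\max h$. It remains to round the corresponding point $z$.
\end{proof}

As in the algebraic theory of exact solvability \cite{TZ}, we use a separating hyperplane to turn the absence of a gadget into an operation on solutions. Here the operation is a signed combination of random relabelings. Let $\iota\in Z$ be the point with $\iota_a=\mathbf e_a$ for all $a$.

\begin{lem}\label{sep}
If $\Gamma$ has no obstruction, there are rational points $z^1,\dots,z^L\in Z$ and rational numbers $\lambda_1,\dots,\lambda_L$ such that the functional $\Lambda(\psi)=\sum_s\lambda_s\psi(z^s)$ has the following properties, where $k$ is the largest arity in $\Gamma$.
\begin{enumerate}
\item[(a)] $\Lambda(\psi)=0$ for every flat polynomial $\psi$ of degree at most $k$.
\item[(b)] $\Lambda(\psi)\ge\psi(\iota)$ for every gadget $\psi$ that is nonnegative on $Z$.
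\end{enumerate}
\end{lem}
\begin{proof}
We work in the finite-dimensional space of polynomials of degree at most $k$ on $Z$, with the norm $\int_Z|\psi|$. The gadgets form a finitely generated cone, which is therefore closed. Hence the nonnegative gadgets with $\int_Z\psi=1$ form a compact convex set $\mathcal K$. It contains a constant, so it is nonempty. The flat polynomials form a subspace $\mathcal F$ defined by rational linear equations.

By assumption $\mathcal K\cap\mathcal F=\emptyset$. Thus some linear functional $\Lambda$ vanishes on $\mathcal F$ and is positive on $\mathcal K$. Positivity on a compact set is an open condition, so we may take $\Lambda$ rational. After multiplying it by a large integer, we have $\Lambda(\psi)\ge\psi(\iota)$ on $\mathcal K$, and (b) follows by scaling. Finally, no nonzero polynomial vanishes at all rational points of $Z$. Evaluations at these points therefore span the dual space, and $\Lambda$ has the stated form.
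\end{proof}

The points $z^s$ and the numbers $\lambda_s$ depend only on $\Gamma$. For $x\in D^n$ and $z\in Z$, write $z\circ x=(z_{x_1},\dots,z_{x_n})\in\Delta^n$.

\begin{algorithm}[H]
\caption{The algorithm for a language without an obstruction}
\begin{algorithmic}[1]
\State Write $g(x)=\sum_s\lambda_sf(z^s\circ x)$ as a sum of functions of at most two variables.
\State Apply Lemma \ref{two} to $g$, and let $\hat x$ be the resulting solution.
\State Round each of the points $z^s\circ\hat x$ with respect to $f$, and return the best solution found.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
Shifting $f$ by a constant only shifts $g$ by a constant, so assume for the analysis that $\min f=0$. For $x\in D^n$ put $\psi_x(z)=f(z\circ x)$. Since no edge repeats a vertex, $\psi_x$ is a gadget. It is nonnegative on $Z$, and $\psi_x(\iota)=f(x)$. By (b),
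\begin{equation}\label{dom}
g(x)=\Lambda(\psi_x)\ge f(x)\ge0\qquad\text{for all }x\in D^n.
\end{equation}

We next justify the first step. Fix a label $o$. For $T\subseteq V$, let $x^T$ agree with $x$ on $T$ and equal $o$ elsewhere. By inclusion and exclusion,
\begin{equation}\label{mob}
g(x)=\sum_{S\subseteq V}g_S(x),\qquad g_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(x^T),
\end{equation}
and $g_S$ depends only on the labels in $S$. Now $g_S(x)$ is the value of $\Lambda$ on the polynomial $\sum_{T\subseteq S}(-1)^{|S\setminus T|}\psi_{x^T}$. By multilinearity, this polynomial is the form $f$ evaluated at $z_{x_i}-z_o$ in each position $i\in S$ and at $z_o$ in the other positions. Each of its terms has $|S|$ factors that vanish on the diagonal. If $|S|\ge3$, it is flat, and (a) gives $g_S=0$. The functions $g_S$ with $|S|\le2$ can be tabulated in polynomial time from (\ref{mob}).

By Lemma \ref{two} and (\ref{dom}), $g(\hat x)\ge\max g/(2d^2)\ge\max f/(2d^2)$. All the numbers $f(z^s\circ\hat x)$ are nonnegative, so the largest of them is at least $g(\hat x)/\sum_s|\lambda_s|$. The algorithm therefore has ratio
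$$\rho_\Gamma=\Big(2d^2\sum_s|\lambda_s|\Big)^{-1}.\qedhere$$
\end{proof}

\subsection{Languages with an obstruction}

For an $m\times n$ matrix $A$ and an even integer $p$, let
$$\nu_p(A)=\max_{y\in\{-1,1\}^n}\|Ay\|_p^p=\max_{y\in[-1,1]^n}\|Ay\|_p^p.$$
We will show that an obstruction expresses $\nu_p$, up to a constant factor, for some $p\ge4$. The hardness of such matrix norms is due to Bhaskara and Vijayaraghavan \cite{BV}. We prove the case we need by their method.

\begin{lem}\label{norm}
For every even $p\ge4$ there is $\theta>1$ with the following property. Given a 3-SAT formula of size $n_0$ and an integer $\ell\ge1$, one can compute in time $n_0^{O(\ell)}$ a nonzero integer matrix $A$ and a number $\tau>0$ such that $\nu_p(A)\ge\theta^\ell\tau$ if the formula is satisfiable, and $\nu_p(A)\le\tau$ otherwise.
\end{lem}
\begin{proof}
There are rational constants $0<s<c<1$ for which it is NP-hard to decide whether the maximum cut of a 3-regular graph contains at least a fraction $c$ or at most a fraction $s$ of the edges \cite{BK}. Put $s'=(s+c)/2$ and $\eta_0=(s')^{1/p}-s^{1/p}$, and fix an integer $C\ge(2/\eta_0)^p$. For a 3-regular graph on $n$ vertices and $y\in\mathbb{R}^n$, define
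$$R(y)=C\,\E_{i,j}\big[(y_i+y_j)^p+(y_i-y_j)^p\big]+\E_{ij\in E}(y_i-y_j)^p,$$
where the first average is over all ordered pairs of vertices. If the graph has a large cut, some sign vector has $R(y)\ge2^p(C+c)$.

Suppose that all cuts are small. We claim that $R(y)\le2^p(C+s')$ whenever $\E_iy_i^p=1$. Let $\sigma$ be a vector of signs of $y$, let $t=\E_i|y_i|\le1$, and let $\eta=(\E_i(y_i-t\sigma_i)^p)^{1/p}$. For real $a,b$,
$$2^{p-1}(a^p+b^p)-(a+b)^p-(a-b)^p=\sum_{j\text{ even}}\binom pj(a^j-b^j)(a^{p-j}-b^{p-j})\ge(|a|-|b|)^p,$$
because all terms are nonnegative and the term $j=2$ alone is large enough. By Jensen's inequality, the first average in $R$ is thus at most $2^p-\eta^p$. By regularity and Minkowski's inequality, the second is at most $2^p\min\{1,(s^{1/p}+\eta)^p\}$. If $\eta\le\eta_0$, we get $R(y)\le2^p(C+s')$. If $\eta>\eta_0$, we get $R(y)\le2^pC$. This proves the claim.

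By repeating rows we obtain an integer matrix $B$ of polynomial size with $\|By\|_p^p=n^2|E|\,R(y)$. Put $\tau_0=n^2|E|\,2^p(C+s')$ and $\theta=(C+c)/(C+s')$, and take $A=B^{\otimes\ell}$ and $\tau=\tau_0^\ell$. If there is a large cut $y$, the sign vector $y^{\otimes\ell}$ shows that $\nu_p(A)\ge\theta^\ell\tau$. Otherwise $\|By\|_p^p\le(\tau_0/n)\|y\|_p^p$ for all real $y$. Applying this along each of the $\ell$ tensor coordinates gives $\nu_p(A)\le(\tau_0/n)^\ell n^\ell=\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
Let $\psi$ be an obstruction with algebraic weights. Let $\mu\in\Delta$, and let $\delta=(\delta_a)_{a\in D}$ consist of vectors in $\mathbb{R}^D$ with coordinate sum zero. Write $\mu+\delta$ for the point $(\mu+\delta_a)_{a\in D}$, and expand
$$\psi(\mu+\delta)=\sum_j\psi_j(\mu;\delta),$$
where $\psi_j$ is homogeneous of degree $j$ in $\delta$. Let $p$ be the least index for which $\psi_p$ is not identically zero. Flatness gives $p\ge3$. For $\mu$ in the relative interior of $\Delta$ and every $\delta$,
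$$\psi_p(\mu;\delta)=\lim_{t\downarrow0}t^{-p}\psi(\mu+t\delta)\ge0.$$
Hence $p$ is even and $p\ge4$.

Choose rational $\mu^*$ and $\delta^*$, with $\mu^*$ in the relative interior, such that $\psi_p(\mu^*;\delta^*)>0$. After scaling down $\delta^*$, we have $\mu^*\pm\delta^*\in Z$, and there are constants $c_1,c_2>0$ with
\begin{align}
\psi(\mu^*+t\delta^*)&\ge c_1t^p&&\text{for }|t|\le1,\label{low}\\
0\le\psi(\mu+\delta)&\le c_2\sum_{a,b\in D}\delta_a(b)^p&&\text{for }\mu\in\Delta,\ \mu+\delta\in Z.\label{up}
\end{align}
The upper bound holds because every term has degree at least $p$ in $\delta$ and all coordinates are bounded. Let $N$ be a common denominator of the entries of $\mu^*$ and $\delta^*$. All these data depend only on $\Gamma$.

Now let $A$ be an $m\times n$ matrix, scaled so that $\max|A_{ij}|=1$. Then $\nu_p(A)\ge1$. Create $M=2nd$ groups $V_{ja}^+,V_{ja}^-$, for $1\le j\le n$ and $a\in D$, each with $N$ vertices. For a labeling $x$, let $\zeta_{ja}^\pm\in\Delta$ be the distribution of the labels in $V_{ja}^\pm$, and let $\mu$ be the average of these $M$ distributions. Define
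$$\delta_a^i=\frac1M\sum_{j=1}^nA_{ij}(\zeta_{ja}^+-\zeta_{ja}^-),\qquad\Psi(x)=\sum_{i=1}^m\psi(\mu+\delta^i).$$

We first check that $\Psi$ is an objective function. Given $i$ and $a$, choose each group $V_{ja}^\pm$ with probability $(1\pm A_{ij})/M$ and each other group with probability $1/M$. Then choose a uniform vertex of that group. The law of this vertex does not depend on $x$, and its label has distribution $\mu+\delta_a^i$. In particular $\mu+\delta^i\in Z$. Moreover,
$$P(\mu+\delta^i_{a_1},\dots,\mu+\delta^i_{a_r})=\E\,P(x_{v_1},\dots,x_{v_r})$$
for independent random vertices $v_1,\dots,v_r$ of this kind. By (\ref{gadget}), $\Psi$ is a constant plus an instance of VCSP$(\Gamma)$ with $O(n)$ vertices, polynomially many edges and nonnegative algebraic weights.

Put $\kappa=M^{-p}\nu_p(A)$. For fixed $a,b$, the numbers $\zeta_{ja}^+(b)-\zeta_{ja}^-(b)$ form a vector in $[-1,1]^n$. Thus (\ref{up}) gives
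$$0\le\Psi(x)\le c_2d^2\kappa\qquad\text{for all }x.$$
Conversely, let $y$ be a sign vector attaining $\nu_p(A)$. By the choice of $N$, some labeling has $\zeta_{ja}^\pm=\mu^*\pm y_j\delta_a^*$. For this labeling $\mu=\mu^*$ and $\delta^i=t_i\delta^*$, where $t_i=2(Ay)_i/M\in[-1,1]$. Hence (\ref{low}) gives $\max\Psi\ge c_1\kappa$.

Suppose that an algorithm has ratio $\rho$ on instances with $MN$ vertices. Approximate the constant term and the weights of $\Psi$ by rational numbers, keeping the weights nonnegative, so that the resulting function $f$ satisfies $|f-\Psi|\le\rho c_1M^{-p}/2$ everywhere. This takes time polynomial in the size of $A$ and $\log(1/\rho)$. The output $x$ of the algorithm satisfies
$$\tfrac12\rho c_1\kappa\le f(x)\le(c_2d^2+c_1)\kappa.$$
So $f(x)$ determines $\nu_p(A)$ within a factor $O(1/\rho)$.

For constant $\rho$, Lemma \ref{norm} with a large constant $\ell$ now decides 3-SAT in polynomial time. For the second assertion take $\ell=\lceil\log n_0\rceil^{\lceil2/\epsilon\rceil}$. The instance has $n_0^{O(\ell)}$ vertices, so $\log(1/\rho)=O((\ell\log n_0)^{1-\epsilon})=o(\ell)$. The gap $\theta^\ell$ exceeds the error, and 3-SAT is decided in quasi-polynomial time.
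\end{proof}

The bound in part 2 is close to the truth, in the sense that an inverse polynomial ratio is always available. Indeed, let $\min f=0$ and apply the expansion (\ref{mob}) to $f$. Only sets with $|S|\le k$ contribute, so $\max f$ is a signed sum of $O(n^k)$ values $f(x^T)$ with $|T|\le k$. Trying all such solutions gives ratio $\Omega(n^{-k})$. Better exponents are given in \cite{CT2}.

\section{Semidefinite relaxation and exact thresholds}

In this section $D=\{-1,1\}$, and functions on $D^n$ are identified with multilinear polynomials. The \emph{even part} and \emph{odd part} of $P$ are $\frac12(P(x)+P(-x))$ and $\frac12(P(x)-P(-x))$. They collect the monomials of even and of odd degree. Let $\alpha$ be the largest degree of the even part of a function in $\Gamma$, and $\beta$ the largest degree of an odd part. The zero polynomial is given degree $0$.

\begin{thm}\label{five}
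For every language $\Gamma$ with two labels, the threshold of VCSP$(\pm\Gamma)$ is given by the following table.
$$\begin{array}{c|cc}
&\beta\le1&\beta\ge3\\\hline
\alpha=0&1&1/2\\
\alpha=2&2/\pi&1/\pi\\
\alpha\ge4&0&0
\end{array}$$
\end{thm}

\subsection{The rounding algorithm}

We use the hyperplane rounding of Goemans and Williamson \cite{GW}. Nesterov's analysis \cite{Nes} treats the nonlinear part of the arcsine as a feasible point of the relaxation. To reach the exact constants we show that it comes from a distribution on actual solutions. The device of applying a sine to the matrix before rounding goes back to Krivine \cite{Kri}.

\begin{lem}\label{coef}
Let $c=\pi/(\pi-2)$. All Taylor coefficients of $H(t)=\sin\big(c(\arcsin t-t)\big)$ at $0$ are nonnegative, and their sum is $1$.
\end{lem}
\begin{proof}
We have $2.75<c<2.76$. Write $H(t)=\sum h_jt^j$, where only odd $j$ occur, and let
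$$u=\arcsin t-t=\tfrac16t^3+\tfrac3{40}t^5+\tfrac5{112}t^7+\tfrac{35}{1152}t^9+\tfrac{63}{2816}t^{11}+\cdots.$$
Since $H=cu-c^3u^3/6+O(t^{15})$, we get $h_1=0$ and $h_3,h_5,h_7>0$, and also
$$h_9=c\Big(\frac{35}{1152}-\frac{c^2}{1296}\Big)>0,\qquad h_{11}=c\Big(\frac{63}{2816}-\frac{c^2}{960}\Big)>0.$$

Let $j\ge13$ be odd. The function $H$ is analytic and bounded in the disk $|t|<2$ slit along $[1,2)$ and $(-2,-1]$. On the upper side of the right slit, $\arcsin t=\pi/2+i\,\mathrm{arccosh}\,t$. Since $c(\pi/2-1)=\pi/2$, the imaginary part of $H$ there is $\sin(c(t-1))\sinh(c\,\mathrm{arccosh}\,t)$. The two slits contribute equally to Cauchy's formula, which gives
$$h_j=\frac2\pi\int_1^2\frac{\sin(c(t-1))\sinh(c\,\mathrm{arccosh}\,t)}{t^{j+1}}\,dt+\frac1{2\pi i}\oint_{|t|=2}\frac{H(t)}{t^{j+1}}\,dt.$$
The first integrand is nonnegative because $c<\pi$. On $[1.2,1.9]$ the sine is at least $0.5$ and the hyperbolic sine is at least $2.6$. The first term is therefore at least $0.8(1.2^{-j}-1.9^{-j})/j\ge0.7\cdot1.2^{-j}/j$.

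On the circle write $\arcsin t=a+ib$. Then $\sin^2a+\sinh^2b=4$, so $1.3<|b|<1.444$, and $b$ has the sign of $\mathrm{Im}\,t$. Thus $|\mathrm{Im}\,u|<1.444$ and $|H|\le\cosh4<28$. The second term has absolute value at most $28\cdot2^{-j}$. Since $(5/3)^j>40j$ for $j\ge13$, we conclude that $h_j>0$.

Letting $t\uparrow1$ gives $\sum h_j=H(1)=1$.
\end{proof}

\begin{lem}\label{quad}
For every $\epsilon>0$, a polynomial of degree at most two can be maximized over $\{-1,1\}^n$ with ratio $2/\pi-\epsilon$ in polynomial time.
\end{lem}
\begin{proof}
Drop the constant term and multiply the linear terms by one new sign variable. The problem becomes that of maximizing $f(x)=x^TQx$, where $Q$ is symmetric with zero diagonal. Note that $\max|Q_{ij}|\le\max f-\min f$. Solve the relaxation
$$\text{Maximize }\langle Q,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=1\text{ for all }i$$
within an additive error $\epsilon'=\frac\epsilon2\max|Q_{ij}|$. Let $x$ be the vector of signs of a centered Gaussian vector with covariance $X$. Then $\E\,x_ix_j=\frac2\pi\arcsin X_{ij}$.

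By Lemma \ref{coef} and the Schur product theorem, the matrix $(H(X_{ij}))$ is positive semidefinite with unit diagonal. Let $y$ be the vector of signs of a centered Gaussian vector with this covariance. Since $\arcsin H(t)=c(\arcsin t-t)$ on $[-1,1]$ and $1/c=1-2/\pi$,
$$\E\,x_ix_j=\frac2\pi X_{ij}+\Big(1-\frac2\pi\Big)\E\,y_iy_j.$$
It follows that
$$\E f(x)=\frac2\pi\langle Q,X\rangle+\Big(1-\frac2\pi\Big)\E f(y)\ge\frac2\pi\max f+\Big(1-\frac2\pi\Big)\min f-\epsilon'.$$

The rounding is made deterministic, with a further loss of at most $\epsilon'$, by the method of Mahajan and Ramesh \cite{MR}. One fixes the underlying independent Gaussian coordinates in turn. The conditional expectation of $x_ix_j$ is a two-dimensional Gaussian integral whose total variation in the next coordinate is at most $4$, so it suffices to try polynomially many quantiles of that coordinate.
\end{proof}

The next step is the symmetrization behind the known ratio $1-\pi/4$ for 3CSP-2 \cite{CT1,CT2}.

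\begin{lem}\label{odd}
If $x$ achieves ratio $\rho\in[0,1]$ for the even part of $f$, then the better of $x$ and $-x$ achieves ratio $\rho/2$ for $f$.
\end{lem}
\begin{proof}
Let $h$ be the even part. Since $h(y)=\frac12(f(y)+f(-y))$, we have $\min h\ge\min f$ and $\max h\ge\frac12(\max f+\min f)$. Therefore
$$\max\{f(x),f(-x)\}\ge h(x)\ge\rho\max h+(1-\rho)\min h\ge\min f+\frac\rho2(\max f-\min f).\qedhere$$
\end{proof}

\subsection{Matching hardness results}

We first show that only $\alpha$ and $\beta$ matter. This extends the equivalence of GVC and UBQP in \cite{PP}.

\begin{lem}\label{equiv}
VCSP$(\pm\Gamma)$ is equivalent, with the ratio preserved, to maximizing an arbitrary rational polynomial on $\{-1,1\}^n$ whose even part has degree at most $\alpha$ and whose odd part has degree at most $\beta$.
\end{lem}
\begin{proof}
Every instance is such a polynomial. For the converse, let $\mathcal V$ consist of the objective functions of VCSP$(\pm\Gamma)$ plus rational constants. It is closed under rational linear combinations and under substitution of variables for variables. Let $\mathcal W_r$ consist of the rational polynomials $f$ with $f(\mathbf 1)=f(-\mathbf 1)$ whose monomials have degrees in $\{r,r-2,\dots\}$.

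We claim that if $\mathcal V$ contains a polynomial of degree exactly $r\ge1$, then $\mathcal W_r\subseteq\mathcal V$. Take differences in the $r$ variables of a monomial of top degree. This shows that $\prod_{i=1}^r(y_i-y_i')\in\mathcal V$. Hence $\mathcal V$ contains every product of $r$ linear forms with coefficient sum zero, which proves the claim for $r=1$. For $r\ge2$, the function
$$(x_1+\dots+x_{r-1}-(r-1)x_r)^r$$
lies in $\mathcal V\cap\mathcal W_r$. It equals a nonzero multiple of $x_1\cdots x_r$ plus terms of lower degree. By subtracting such functions we reduce any member of $\mathcal W_r$ to a member of $\mathcal W_{r-2}$. For $r=2$ this is a constant. For $r\ge3$, the identity $(y-y')^3=4(y-y')$ shows that $\mathcal V$ contains a polynomial of degree exactly $r-2$, and the claim follows by induction.

Suppose that $\alpha\ge2$, and let $P\in\Gamma$ have an even part $P_0$ of degree $\alpha$ and odd part $P_1$. If $P$ has degree $r>\alpha$, then $r$ is odd and $P_1-P_1(\mathbf 1)x_1\in\mathcal W_r\subseteq\mathcal V$, so $P_0+P_1(\mathbf 1)x_1\in\mathcal V$. In either case $\mathcal V$ contains a polynomial of degree exactly $\alpha$. Likewise, suppose that $\beta\ge1$ and that the odd part of $P$ has degree $\beta$. If $P$ has larger degree, its even part lies in $\mathcal V$ by the claim, and hence so does its odd part. We conclude that $\mathcal W_\alpha+\mathcal W_\beta\subseteq\mathcal V$.

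Now let $f$ be a polynomial as in the statement, and put $F(x,x')=f(x)+f(-x')$. This function takes equal values at $\mathbf 1$ and $-\mathbf 1$, so it lies in $\mathcal W_\alpha+\mathcal W_\beta$. Weights representing it are found by solving a linear system of polynomial size. If $(x,x')$ achieves ratio $\rho$ for $F$, then $x$ or $-x'$ achieves ratio $\rho$ for $f$.
\end{proof}

The main task is to show that the losses $2/\pi$ and $1/2$ in Lemmas \ref{quad} and \ref{odd} can be forced at the same time. A disjoint union of hard instances would only average them. We need a cubic polynomial that is dominated at every point by a hard quadratic one.

\begin{thm}\label{pair}
Fix $\epsilon>0$. Consider pairs of polynomials on $\{-1,1\}^n$ such that $f_2$ is even of degree at most two, $f_3$ is odd of degree at most three, and $|f_3(x)|\le f_2(x)$ for all $x$. It is NP-hard to distinguish the following cases.
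\begin{enumerate}
\item[(a)] Some $x$ has $f_2(x)=f_3(x)=1$.
\item[(b)] Every $x$ has $f_2(x)+|f_3(x)|\le2/\pi+\epsilon$.
\end{enumerate}
\end{thm}

We reduce from \emph{smooth label cover}. An instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $l:V\to[R]$ satisfies $e=vw$ if $\pi_{ev}(l(v))=\pi_{ew}(l(w))$. We use a theorem of Guruswami, Raghavendra, Saket and Wu \cite{GRSW}, in the form given in \cite[Theorem 2.1]{BRS}. For all $\xi,\gamma>0$ there are constants $R,R'$, and a constant $t$ depending only on $\xi$, for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\xi$ of the edges. The instances have the following properties.
\begin{enumerate}
\item[(i)] For every $v$ and all $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.
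\item[(ii)] Every fiber of every map $\pi_{ev}$ has at most $t$ elements.
\item[(iii)] A set containing a fraction $\delta$ of the vertices induces at least a fraction $\delta^2/2$ of the edges.
\end{enumerate}
Give the families $a=(a_v)_{v\in V}$ of vectors in $\mathbb{R}^R$ the inner product $\E_v\langle a_v,b_v\rangle$. Let $\mathcal H$ be the subspace defined by
\begin{equation}\label{fold}
\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all }e=vw\in E,\ j\in[R'].
\end{equation}
This subspace and the following decoding argument are taken from \cite{GRSW,BRS}.

\begin{lem}\label{decode}
For every $\eta\in(0,1)$ one can choose $\xi$ and $\gamma$ so that the following holds. If every labeling satisfies less than a fraction $\xi$ of the edges, and $a\in\mathcal H$ has $\E_v\|a_v\|_2^2\le1$, then $\|a_v\|_\infty\ge\eta$ for at most a fraction $\eta$ of the vertices.
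\end{lem}
\begin{proof}
Take $\xi=\eta^8/1024$, and then $\gamma$ with $\gamma(32t^2/\eta^3)^2\le\eta^2/16$. Suppose that the conclusion fails. By Markov's inequality, the set $W$ of vertices with $\|a_v\|_\infty\ge\eta$ and $\|a_v\|_2^2\le2/\eta$ has density at least $\eta/2$. For $v\in W$ let
$$S_v=\{i:|a_v(i)|\ge\eta/2\},\qquad T_v=\{i:|a_v(i)|\ge\eta/(4t)\}.$$
Then $1\le|S_v|\le8/\eta^3$ and $|T_v|\le32t^2/\eta^3$. By (iii) and (i), at least a fraction $\eta^2/8-\eta^2/16$ of all edges $e=vw$ lie inside $W$ and have $\pi_{ev}$ injective on $T_v$ and $\pi_{ew}$ injective on $T_w$.

For such an edge choose $i$ with $|a_v(i)|\ge\eta$, and put $j=\pi_{ev}(i)$. By (ii), the left side of (\ref{fold}) has absolute value at least $3\eta/4$. On the right side at most one index belongs to $T_w$, and the others contribute at most $\eta/4$. Hence $\pi_{ew}^{-1}(j)$ meets $S_w$. Independent uniform labels from the sets $S_v$ therefore satisfy an expected fraction at least $(\eta^2/16)(\eta^3/8)^2=\xi$ of the edges, a contradiction.
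\end{proof}

\begin{proof}[Proof of Theorem \ref{pair}]
Choose a small $\eta>0$, and take $\xi,\gamma$ from Lemma \ref{decode}. Introduce a sign variable $x_v(\omega)$ for each $v\in V$ and $\omega\in\{-1,1\}^R$. Put $b_v(i)=\E_\omega[x_v(\omega)\omega_i]$, and let $a$ be the orthogonal projection of $b$ onto $\mathcal H$. Both are linear functions of $x$, with rational coefficients computable in polynomial time. Define
$$f_2(x)=\E_v\sum_{i=1}^Ra_v(i)^2,\qquad f_3(x)=\E_v\sum_{i=1}^Rb_v(i)\,a_v(i)^2.$$
The form $f_2$ is the one underlying \cite{BRS}. The degrees and parities are as required. Bessel's inequality gives $\|b_v\|_2\le1$ for every $v$. Hence $|f_3|\le f_2\le1$.

If a labeling $l$ satisfies all edges, set $x_v(\omega)=\omega_{l(v)}$. Then $b_v$ is the unit vector at $l(v)$, so $b\in\mathcal H$, $a=b$ and $f_2(x)=f_3(x)=1$.

Suppose that every labeling satisfies less than a fraction $\xi$ of the edges, and fix any $x$. Let $U=\{v:\|a_v\|_\infty<\eta\}$ and $\sigma^2=\E_v[1_U(v)\|a_v\|_2^2]$, with $\sigma\ge0$. By Lemma \ref{decode}, the complement of $U$ has density at most $\eta$. The Berry--Esseen theorem, in the form \cite[Theorem 4.2]{BRS}, gives an absolute constant $K$ with
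$$\langle a_v,b_v\rangle\le\E_\omega\Big|\sum_ia_v(i)\omega_i\Big|\le\sqrt{2/\pi}\,\|a_v\|_2+K\|a_v\|_\infty.$$
Use this bound on $U$, and $\langle a_v,b_v\rangle\le\|a_v\|_2$ outside $U$. Since $a$ is an orthogonal projection of $b$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{f2}
f_2(x)=\E_v\langle a_v,b_v\rangle\le\sqrt{2/\pi}\,\sigma+K\eta+\sqrt\eta.
\end{equation}
The inner sum in $f_3$ has absolute value at most $\eta\|a_v\|_2\|b_v\|_2$ for $v\in U$, and at most $\|a_v\|_2^2$ for every $v$. Thus
\begin{equation}\label{f3}
|f_3(x)|\le\eta+f_2(x)-\sigma^2.
\end{equation}
The right side need not be small, since $a$ may have much of its mass outside $U$. But such mass lowers the bound (\ref{f2}). Combining (\ref{f2}) and (\ref{f3}), we obtain
$$f_2(x)+|f_3(x)|\le2\sqrt{2/\pi}\,\sigma-\sigma^2+O(\sqrt\eta)\le\frac2\pi+O(\sqrt\eta).$$
For small enough $\eta$ this is case (b).
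\end{proof}

\begin{proof}[Proof of Theorem \ref{five}]
If $\alpha=0$ and $\beta\le1$, the objective function is affine and can be maximized exactly. If $\alpha=2$ and $\beta\le1$, use Lemma \ref{quad}. If $\alpha=0$ and $\beta\ge3$, the even part is constant, and Lemma \ref{odd} applies with $\rho=1$. If $\alpha=2$ and $\beta\ge3$, apply Lemma \ref{quad} to the even part and then use Lemma \ref{odd}. This gives all the algorithms.

For hardness, Lemma \ref{equiv} allows us to use any polynomial with the permitted degrees.

If $\alpha=2$, use $f_2$ from Theorem \ref{pair}. It is nonnegative, so an algorithm with ratio $\rho>2/\pi$ returns a value at least $\rho$ in case (a). This is impossible in case (b) for small $\epsilon$. This bound is the theorem of \cite{BRS} on positive semidefinite forms.

If $\alpha=2$ and $\beta\ge3$, use $f_2+f_3$. It is also nonnegative, and it attains the value $2$ in case (a). An algorithm with ratio $\rho>1/\pi$ then returns a value at least $2\rho>2/\pi$, and again separates the two cases.

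If $\alpha=0$ and $\beta\ge3$, consider a system of linear equations modulo two with three variables in each equation. The fraction of satisfied equations minus the fraction of violated ones is an odd cubic polynomial $f$ with values in $[-1,1]$. H{\aa}stad \cite{Has} proved that it is NP-hard to distinguish $\max f\ge1-\epsilon$ from $\max f\le\epsilon$. In the first case an algorithm with ratio $\rho>1/2$ returns a value at least $2\rho-1-\epsilon$, which exceeds $\epsilon$ when $\epsilon$ is small.

If $\alpha\ge4$, all instances of the language $\{\pm x_1x_2x_3x_4\}$ are available. This language has an obstruction, so Theorem \ref{main} applies.
\end{proof}

\section{Other special cases}

We begin with the question of Culus and Toulouse.

\begin{cor}
Let $d\ge2$. If $k\le3$, then $k$CSP-$d$ admits a constant ratio in polynomial time. If $k\ge4$, then both hardness statements of Theorem \ref{main} hold for $k$CSP-$d$.
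\end{cor}
\begin{proof}
The proof of Theorem \ref{main} shows that an obstruction has degree at least four. A gadget has degree at most $k$, so there is no obstruction when $k\le3$. For $k\ge4$, fix distinct labels $a,b$. The indicator of the tuple $(a,a,a,a)$ and its negative generate the obstruction $(z_a(a)-z_b(a))^4$.
\end{proof}

Hassin and Levin \cite{HL} concentrated on nonnegative costs with $q_e^0\ge q_e^1\ge q_e^2$. This restriction does not affect the differential ratio.

\begin{cor}
The threshold of GVC-$k$ is $2/\pi$ for $k=2$, $1/\pi$ for $k=3$, and $0$ for $k\ge4$. The same holds if all costs are nonnegative and $q_e^0\ge q_e^1\ge\dots\ge q_e^{|e|}$ for every edge $e$.
\end{cor}
\begin{proof}
The cost $(-1)^{|e\cap U|}$ is a monomial in the sign variables of $e$. Hence, up to constants, the objective functions of GVC-$k$ are all polynomials of degree at most $k$, and Theorem \ref{five} applies.

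For the second statement, add edges of cost zero until no vertex is isolated. For each edge $e$, add $\lambda(|e|+1-j)$ to $q_e^j$ and add $\lambda$ to the cost of each vertex of $e$. The objective function changes by a constant, and the restrictions hold when $\lambda$ is large.
\end{proof}

Negative weights are unnecessary when variables may be negated.

\begin{cor}
Suppose that a language $\Gamma$ with two labels is closed under negating any argument. Then the table in Theorem \ref{five} gives the threshold of VCSP$(\Gamma)$. In particular, weighted Max $k$-SAT and Min $k$-SAT have threshold $2/\pi$ for $k=2$, $1/\pi$ for $k=3$, and $0$ for $k\ge4$.
\end{cor}
\begin{proof}
The sum of $P(\sigma_1x_1,\dots,\sigma_rx_r)$ over all sign vectors $\sigma$ is constant. So $-P$ is a constant plus a sum of members of $\Gamma$, and VCSP$(\Gamma)$ is equivalent to VCSP$(\pm\Gamma)$. A clause on $k$ distinct variables has monomials of every degree up to $k$.
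\end{proof}

Without negations or negative weights, the degrees alone do not decide the question. Consider GVC-$k$ in which an edge pays a nonnegative cost only when it is uncovered. Let $t_a$ be the probability, under $z_a$, that a vertex is not selected. In maximization form, a gadget is an affine function minus a nonnegative combination of monomials of degree at least two in the $t_a$. If it vanishes on the diagonal, all these monomials have coefficient zero, and a flat affine function is zero. So there is no obstruction, and a constant ratio is possible for every $k$. This agrees with the constant ratio known for maximizing a nonnegative submodular function \cite{FMV}.

\section{Conclusion}

We have characterized, assuming P $\ne$ NP, the finite-valued constraint satisfaction problems that admit a constant differential ratio. Each of them reduces to a quadratic problem, and every other one encodes a matrix norm that is hard to approximate. For two labels and weights of arbitrary sign we have also determined the exact threshold.

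Several questions are not answered here. We do not know the exact thresholds for three or more labels, or the threshold of GVC on bipartite graphs. We do not know whether the hard languages are NP-hard to approximate with ratio $n^{-\epsilon}$ for some $\epsilon>0$. Finally, the dichotomy does not cover infinite costs, which occur in the variations of \cite{PP} whose solutions must be vertex covers or independent sets.

\end{document}
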